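\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\hh}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\ee}{\mathcal{E}}
\newcommand{\mm}{\mathcal{M}}
\newcommand{\EM}{\mathcal{EM}}
\newcommand{\AL}{\mathrm{AL}}
\newcommand{\WL}{\mathrm{WL}}
\newcommand{\Br}{\mathrm{Br}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\CL}{\mathrm{L}_{\mathfrak{P}}}

\title{Optimal Mistake Bounds for Ambiguous Online Learning\\ with Arbitrary Label Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

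\begin{document}

\maketitle

\begin{abstract}
In ambiguous online learning, the learner predicts a set of labels. The set must contain the observed label and must be contained in the set allowed by the true hypothesis. Kosoy proved that, with finitely many labels, the minimax number of mistakes in $N$ rounds is $O(1)$, $\tilde\Theta(\sqrt N)$ or $N$. We prove this trichotomy for arbitrary label sets and find the optimal bound in its middle case. A sublinear bound exists exactly when two invariants, the breadth $D$ and the witness Littlestone dimension $W$, are finite. For all $D\ge1$, $W\ge2$ and $N\ge1$, the worst case is $\min\{N,\sqrt{DWN\log(2+DN/W)}\}$ up to universal constants. We also obtain matching bounds for corrupted labels and for finite classes, show that a continuum of rates between $\sqrt N$ and $\sqrt{N\log N}$ occurs, and show that randomization saves at most a factor of $2$.
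\end{abstract}

\section{Introduction}

A multivalued hypothesis $h:X\to2^Y$ says which labels are possible at each instance, and leaves the choice among them open. In the online model of \citet{kosoy}, the learner sees $x$, predicts a set $\alpha\subseteq Y$ and observes one label $y\in h^*(x)$. It succeeds if
\[ y\in\alpha\subseteq h^*(x). \]
The main theorem of that paper is that, for finite $Y$, the minimax number of mistakes is bounded, of order $\sqrt N$ up to logarithms, or equal to $N$. The last case occurs exactly when the class has infinite Littlestone dimension as a class of set-valued functions. Many natural classes, however, have infinitely many labels.

\begin{example}
\label{ex_rails}
A body moves through an infinite set $X$ of positions with velocity in $Y=\mathbb R^d$. Its velocity is unconstrained, except at $w$ or fewer unknown positions. At each of these it is confined to an unknown proper linear subspace. Here $d,w\ge1$.
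\end{example}

With infinitely many labels, the Littlestone dimension no longer decides whether learning is possible.

\begin{example}
\label{ex_obstructions}
Let $X$ be a single point and $Y=\mathbb N$. Consider the class of initial segments $\{0,\dots,a\}$ and the class of sets $\mathbb N\setminus\{a\}$, where $a\in\mathbb N$. Both have Littlestone dimension $1$. For both, the adversary can force a mistake on every round.
\end{example}

The two classes fail for different reasons. We measure these by the \emph{witness Littlestone dimension} $W$ and the \emph{breadth} $D$ respectively, and prove that there is no third reason. If both are finite, a deterministic learner makes at most
\begin{equation}
\label{eq_intro}
12\sqrt{DWN\log(2+DN/W)}
\end{equation}
mistakes, however many labels there are. Capped at $N$, this bound is optimal up to a universal constant for all $D\ge1$, $W\ge2$ and $N\ge1$. One consequence can be stated without any invariants: a learner that is guaranteed to be right \emph{once} in the first $n$ rounds exists only if there is a learner with $O(n\sqrt{N\log N})$ mistakes in $N$ rounds.

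The results also improve the known bounds for finite $Y$. For $k$ hypotheses and $l$ labels, \citet{kosoy} gives upper and lower bounds within a factor $O(l\sqrt{\log N})$ of each other; we determine the order for all $k,l,N$. For general classes, that paper states an upper bound proportional to the ``pivot dimension''. We show that this bound is false as stated, although its proof works with a VC dimension in place of the pivot dimension.\footnote{This remark, and all statement numbers from \citet{kosoy}, refer to the arXiv version. The trichotomy proved there is unaffected.} We then reduce the corrected factor to its square root, which is optimal.

\subsection*{Related Work}

The closest work is \citet{kosoy}. Its open problems include infinite label sets, the coefficient of $\sqrt N$, the $\sqrt{\log N}$ gap and nonrealizable data. We take from it ambiguous shattered trees, their weighted version, and the idea of taking a union bound over a few ``pivots'' of a prediction.

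Deterministic apple tasting \citep{hll,raman} is equivalent to a special case of the model with two labels \citep[Corollary 7.3]{kosoy}. For apple tasting with Littlestone dimension $d$ and $\kappa$ corrupted labels, \citet{cm} prove the bound $O(\sqrt{N(\kappa+d\log N)})$. They match it, for $N$ large in terms of $d$, by classes of dimension $O(d)$. So it was already known that the logarithm cannot always be removed. Our lower bound adds the joint dependence on $D$ and $W$ and holds at every horizon. Our aggregation rule extends their rule, which compares a sum of exponentially growing weights to a fixed threshold.

Reducing an infinite class to finitely many simulations of the Standard Optimal Algorithm \citep{littlestone} is due to \citet{bps}. In multiclass learning, \citet{hmrst} make the number of simulations independent of $Y$ by updating them with observed labels, and \citet{ab} obtain the optimal regret. Our difficulty is that the label responsible for a violation of $\alpha\subseteq h^*(x)$ is not observed. \citet{pmb} also study multivalued hypotheses, but their learner outputs a single label.

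Breadth is a notion from lattice theory, and here it is a one-sided relative of the star number of \citet{hy}. The Ramsey argument in Lemma~\ref{lem_pivot} follows the one by which \citet{lkfs} bound the eluder dimension using the star number and the threshold dimension. Our lower bounds use partite versions of sparse set systems with no large independent set. These are built by standard methods; compare \citet{kmrt} and the $\varepsilon$-net lower bound of \citet{kpw}.

Section~\ref{sec_setting} recalls the model, Section~\ref{sec_inv} defines the invariants and Section~\ref{sec_main} states the main results. Sections~\ref{sec_experts} and~\ref{sec_taa} describe the two parts of the learner. Section~\ref{sec_codes} describes the construction behind the lower bounds and gives further applications. Proofs are in the appendices.

\section{Setting}
\label{sec_setting}

Let $X$ and $Y$ be arbitrary non-empty sets, and let $\hh\subseteq\{X\to2^Y\}$ be a non-empty class in which no hypothesis is identically empty. We write $[n]:=\{0,\dots,n-1\}$, and $\log$ is to base $2$. Implied constants are universal unless we say otherwise.

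A \emph{learner} is a mapping $A:(X\times Y)^*\times X\to2^Y$. Given a trace $(x_t,y_t)_{t<N}$, let $\alpha_t$ be its prediction from $x_t$ and the earlier rounds. Round $t$ is an \emph{overconfidence mistake} if $y_t\notin\alpha_t$. It is an \emph{underconfidence mistake} relative to $h$ if $\alpha_t\not\subseteq h(x_t)$. A round of either kind counts as one \emph{mistake}. Round $t$ is \emph{corrupted} relative to $h$ if $y_t\notin h(x_t)$, and a trace without corrupted rounds is \emph{compatible} with $h$.

Let $\mm^*_\hh(N,\kappa)$ be the least $m$ such that some learner makes at most $m$ mistakes relative to $h$, for every $h\in\hh$ and every trace of length $N$ with at most $\kappa$ rounds corrupted relative to $h$. The learner may depend on $N$ and $\kappa$. The quantity studied by \citet{kosoy} is
\[ \mm^*_\hh(N):=\mm^*_\hh(N,0). \]
Both are non-decreasing in $N$, since a trace can always be extended by uncorrupted rounds. As learners are deterministic, in lower bounds we may build the trace adaptively and choose $h$ at the end.

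A \emph{randomized} learner outputs a distribution over sets $\alpha$, for which the events $y\in\alpha$ and $\alpha\subseteq h(x)$ are measurable. Replacing the number of mistakes by the sum of the mistake probabilities defines $\EM^*_\hh(N,\kappa)$.

For $\G\subseteq\hh$, we use the notation
\[ \G_{x,y}:=\{h\in\G\mid y\in h(x)\}. \]

\section{Combinatorial Invariants}
\label{sec_inv}

We first recall the invariants of \citet{kosoy}.

\begin{definition}
An \emph{ambiguous shattered $\hh$-tree} is a finite rooted tree labeled as follows. Each internal vertex carries an instance. The edges leaving it carry distinct labels, and one of them is marked as the \emph{default}. Each leaf $u$ carries a hypothesis $h_u\in\hh$ compatible with the path to $u$.

An edge on this path, leaving a vertex with instance $x$, is \emph{relevant} to $u$ if it is not the default or if some edge leaving that vertex has a label outside $h_u(x)$. The \emph{rank} of the tree is the minimum over leaves of the number of relevant edges.
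\end{definition}

The largest rank of such a tree of depth at most $n$ is denoted $\AL(\hh,n)$, and $\AL(\hh):=\sup_n\AL(\hh,n)$. We write $\CL(\hh)$ for the Littlestone dimension of $\hh$ as a class of partial functions from $X$ to $2^Y\setminus\{\emptyset\}$. For finite $Y$, let $\Lambda(\hh)$ consist of $Y$ and all intersections of sets of the form $h(x)$. The \emph{pivot dimension} $\PD(\hh)$ is the least $p$ such that each $A\in\Lambda(\hh)$ is the smallest member of $\Lambda(\hh)$ containing some set of at most $p$ labels.

Our first invariant splits a class using two labels: a disputed label $z$, and a label $y$ that the adversary can show if $z$ is forbidden.

\begin{definition}
The \emph{witness Littlestone dimension} is defined recursively on subclasses $\G\subseteq\hh$. We set $\WL(\emptyset):=-1$, and $\WL(\G)\ge0$ for non-empty $\G$. For $n\ge0$, we have $\WL(\G)\ge n+1$ if and only if there are $x\in X$ and $y,z\in Y$ with
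\[ \WL(\G_{x,z})\ge n\quad\text{and}\quad\WL(\G_{x,y}\setminus\G_{x,z})\ge n. \]
\end{definition}

This dimension is monotone in $\G$. It is at most $\log|\G|$, because the two subclasses are disjoint. Also $\CL(\hh)\le\WL(\hh)$: two distinct non-empty values can be named $A,B$ so that $A\not\subseteq B$, and then we take $z\in A\setminus B$ and $y\in B$. If $\WL(\hh)=0$, the prediction $\bigcup_{h\in\hh}h(x)$ is always correct on compatible traces.

\subsection*{Breadth and Pivots}

\begin{definition}
A finite set $S\subseteq Y$ is \emph{free} at $x$ if for each $z\in S$ there is $h_z\in\hh$ with $h_z(x)\cap S=S\setminus\{z\}$. The \emph{breadth} $\Br(\hh)$ is the supremum of the sizes of sets that are free at some instance.
\end{definition}

If $\Br(\hh)=0$ then every value is $Y$, and so $\WL(\hh)=0$. For finite $Y$, intersections of the sets $h_z(x)$ shatter $S$, and hence
\[ \Br(\hh)\le\VC(\Lambda(\hh))\le|Y|. \]
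Each of the two invariants gives the adversary an unbroken run of mistakes.

\begin{proposition}
\label{prp_run}
If $n\le\max\{\WL(\hh),\Br(\hh)-1\}$, then $\AL(\hh,n)=n$.
\end{proposition}

In Example~\ref{ex_obstructions}, the first class has $\Br=1$ and $\WL=\infty$, and the second has $\Br=\infty$ and $\WL=1$.

The \emph{hull} of $A\subseteq Y$ at $x$ is
\[ \langle A\rangle_x:=\bigcap\{h(x)\mid h\in\hh,\ A\subseteq h(x)\}, \]
where the empty intersection is $Y$. A \emph{pivot set} of $A$ at $x$ is a set $P\subseteq A$ with $A\subseteq\langle P\rangle_x$. Thus any value $h(x)$, or any hull at $x$, that contains $P$ contains all of $A$.

\begin{lemma}
\label{lem_pivot}
Suppose that $\Br(\hh)\le D<\infty$, and that $\WL(\hh)$ or $Y$ is finite. Then every $A\subseteq Y$ has a pivot set of size at most $D$ at every instance.
\end{lemma}

The proofs for this section are in Appendix~\ref{apx_inv}.

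\section{Main Results}
\label{sec_main}

\begin{theorem}
\label{thm_tri}
Let $Y$ be any set, $D:=\Br(\hh)$ and $W:=\WL(\hh)$. Then $\mm^*_\hh(N)=\AL(\hh,N)$ for all $N$, and exactly one of the following holds.
\begin{enumerate}
\item $\AL(\hh)<\infty$. Then $\mm^*_\hh(N)=\AL(\hh)$ for all large $N$.
\item $\AL(\hh)=\infty$ and $D,W<\infty$. Then for all $N\ge1$,
\[ \left\lfloor\frac{\sqrt{8N+1}-1}{2}\right\rfloor\le\mm^*_\hh(N)\le12\sqrt{DWN\log(2+DN/W)}. \]
\item $D=\infty$ or $W=\infty$. Then $\mm^*_\hh(N)=N$ for all $N$.
\end{enumerate}
Some class attains the lower bound in case 2 with equality for every $N$.
\end{theorem}

The proof is in Appendix~\ref{apx_tri}. For instance, the class of Example~\ref{ex_rails} falls in case 2 with $D\le d$ and $W\le wd$; this is checked in Appendix~\ref{apx_inv}.

The next theorem supplies the upper bound and shows that it is optimal. It also allows corruptions. Define
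\[ F(D,W,N,\kappa):=\min\left\{N,\ \sqrt{DN\bigl(\kappa+W\log(2+DN/W)\bigr)}\right\}. \]

\begin{theorem}
\label{thm_opt}
There is a universal constant $c_0>0$ such that the following hold for all integers $D,W\ge1$.
\begin{enumerate}
\item[(a)] If $\Br(\hh)\le D$ and $\WL(\hh)\le W$, then $\mm^*_\hh(N,\kappa)\le12F(D,W,N,\kappa)$ for all $N\ge1$ and $\kappa\ge0$.
\item[(b)] If $W\ge2$, there is a class $\hh$ with $D+1$ labels, $\Br(\hh)\le D$ and $\WL(\hh)\le W$, such that $\mm^*_\hh(N,\kappa)\ge c_0F(D,W,N,\kappa)$ for all $N\ge1$ and $\kappa\ge0$.
\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix~\ref{apx_upper} and part (b) in Appendix~\ref{apx_lower}. In the latter we also show that one non-trivial horizon controls all the others.

\begin{theorem}
\label{thm_one}
If $\mm^*_\hh(n)<n$, then $\mm^*_\hh(N)\le12n\sqrt{N\log(2+N)}$ for all $N\ge1$. Conversely, for every $n\ge4$ and $N\ge n^3$ there is a class with $\mm^*_\hh(n)<n$ and $\mm^*_\hh(N)=\Omega(n\sqrt{N\log N})$.
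\end{theorem}

For finite $Y$ we also have a bound in terms of the ordinary Littlestone dimension, proved in Appendix~\ref{apx_upper}.

\begin{theorem}
\label{thm_finY}
If $Y$ is finite, then for all $N\ge1$,
\[ \mm^*_\hh(N)=O\left(\sqrt{\Br(\hh)\,\CL(\hh)\,N\log(|\Lambda(\hh)|N)}\right). \]
\end{theorem}

Theorem 4.4 of \citet{kosoy} has $\PD(\hh)$ in place of $\sqrt{\Br(\hh)}$. Proposition~\ref{prp_pd} below shows that this has to be corrected, and the proof given there yields the factor $\VC(\Lambda(\hh))$. Our factor is at most the square root of that. The classes of Theorem~\ref{thm_opt}(b) have $\CL\le W$ and $|\Lambda|\le2^{D+1}$, so they attain the bound of Theorem~\ref{thm_finY} up to a universal constant for large $N$.

One might hope to sharpen case 2 by splitting it into finitely many exact rates. This is impossible even with two labels.

\begin{theorem}
\label{thm_rates}
Let $g:\{1,2,\dots\}\to[1,\infty)$ be non-decreasing, with $g(N)=O(\log N)$ and $g(N^2)=O(g(N))$ as $N\to\infty$. Then there is a class with two labels such that $\mm^*_\hh(N)=\Theta(\sqrt{Ng(N)})$. The implied constants may depend on $g$.
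\end{theorem}

The proof is in Appendix~\ref{apx_rates}. In particular, $\sqrt{N\log\log N}$ occurs, and so does $\sqrt N(\log N)^\gamma$ for every $\gamma\in[0,\frac12]$.

Finally, all these orders of growth are the same for randomized learners. Proposition 4.7 of \citet{kosoy} bounds the benefit of randomization by a factor $\VC(\Lambda(\hh))+1$. The optimal factor is $2$.

\begin{proposition}
\label{prp_random}
For all $\hh$, $N$ and $\kappa$, we have $\EM^*_\hh(N,\kappa)\le\mm^*_\hh(N,\kappa)\le2\EM^*_\hh(N,\kappa)$. The constant $2$ cannot be lowered.
\end{proposition}

The proof is in Appendix~\ref{apx_tri}.

\section{Witness Experts}
\label{sec_experts}

Assume that $\Br(\hh)\le D$ and $\WL(\hh)\le W$, and fix $N$. We construct a finite family of learners, called \emph{experts}, one of which is almost always right. For $\G\subseteq\hh$, let
\[ \sigma(\G,x):=\{z\in Y\mid\WL(\G_{x,z})=\WL(\G)\}. \]
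Using Lemma~\ref{lem_pivot}, fix a pivot set $P(\G,x)$ of $\sigma(\G,x)$ at $x$, of size at most $D$, and number its elements starting from $1$.

If the prediction $\sigma(\G,x)$ is underconfident, then one of its pivots is forbidden. The learner does not see a forbidden label, but it has to guess among only $D$ candidates. An expert is a schedule of such guesses.

Formally, let $f:[N]\to\{\bot,0,1,\dots,D\}$ differ from $\bot$ on at most $W$ rounds. The expert $E_f$ maintains a class $\G$, initially $\hh$. On round $t$, with instance $x$, it acts as follows.
\begin{itemize}
\item If $f(t)=\bot$, it predicts $\sigma(\G,x)$ and keeps $\G$.
\item If $f(t)=0$, it predicts $Y$, observes $y$, and replaces $\G$ by $\G_{x,y}$.
\item If $f(t)=i\ge1$, it predicts $Y$, observes $y$, and replaces $\G$ by $\G_{x,y}\setminus\G_{x,z}$, where $z$ is element $i$ of $P(\G,x)$. If there is no such element, it keeps $\G$.
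\end{itemize}

\begin{lemma}
\label{lem_experts}
Consider $h\in\hh$ and a trace of length $N$ with at most $\kappa$ rounds corrupted relative to $h$. Some $E_f$ makes at most $\kappa$ overconfidence mistakes and at most $W+\kappa$ underconfidence mistakes relative to $h$.
\end{lemma}

The proof is in Appendix~\ref{apx_upper}.

\section{Threshold Aggregation Algorithm}
\label{sec_taa}

Algorithm~\ref{alg_taa} combines a finite non-empty family $\ee$ of experts. It predicts a label unless experts of total weight at least $\theta$ exclude it. An expert gains weight when the algorithm predicts a label that the expert excluded, so it cannot be overruled for long. It loses half its weight when it excludes the observed label.

\begin{algorithm}[ht]
\caption{Threshold Aggregation Algorithm (TAA)}\label{alg_taa}
\KwIn{experts $\ee$, parameters $\theta\ge2$ and $\eta\in(0,1]$}
$p_E\leftarrow1$ for every $E\in\ee$\;
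\For{each round}{
  receive $x$, and let $\beta_E$ be the hull at $x$ of the prediction of $E$\;
  predict $\alpha\leftarrow\{z\in Y\mid\sum_{E:z\notin\beta_E}p_E<\theta\}$ and observe $y$\;
  $p_E\leftarrow(1+\eta)p_E$ for every $E$ with $\alpha\not\subseteq\beta_E$\;
  $p_E\leftarrow p_E/2$ for every $E$ with $y\notin\beta_E$\;
}
\end{algorithm}

\begin{theorem}
\label{thm_taa}
Assume the hypotheses of Lemma~\ref{lem_pivot}, with $D\ge1$. Given $N\ge1$ and $\kappa\ge0$, set
\[ \theta:=2+\frac{|\ee|}{\sqrt{DN}},\qquad R:=\kappa+\log\theta,\qquad\eta:=\min\left\{1,\sqrt{\frac R{DN}}\right\}. \]
Consider any $h\in\hh$ and any trace of length $N$. If some expert makes at most $\kappa$ overconfidence mistakes and at most $b$ underconfidence mistakes relative to $h$, then the TAA makes at most $b+6\sqrt{DNR}$ mistakes relative to $h$.
\end{theorem}

The proof is in Appendix~\ref{apx_upper}. Running the TAA on the witness experts gives \eqref{eq_intro}.

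\section{Piercing Codes and Additional Lower Bounds}
\label{sec_codes}

\begin{definition}
A \emph{large box} in $[q]^r$ is a product $S_0\times\dots\times S_{r-1}$ with $|S_i|\ge q/2$ for all $i$. A code $\cc\subseteq[q]^r$ is \emph{piercing} if it meets every large box. It is \emph{$W$-separated} if distinct words of $\cc$ agree in fewer than $W$ positions.
\end{definition}

When convenient, we identify a word $c$ with its set of \emph{points} $\{(i,c_i)\mid i<r\}$.

Given a code $\cc$ and $D\ge1$, let $X:=[r]\times[\lceil q/D\rceil]$ and $Y:=[D]\cup\{*\}$. The class $\hh(\cc,D)$ consists of the hypotheses
\[ h_c(i,j):=Y\setminus\{z\in[D]\mid c_i=jD+z\},\qquad c\in\cc. \]
Thus each position of $c$ forbids one label at one instance, and $*$ is always allowed.

\begin{lemma}
\label{lem_class}
The class $\hh:=\hh(\cc,D)$ has breadth at most $D$. If $\cc$ is $W$-separated, then $\WL(\hh)\le W$. If $\cc$ is piercing, $q$ is even and $q\le\min\{N/r,\sqrt{DN/r}\}$, then $\mm^*_\hh(N)\ge rq/2$.
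\end{lemma}

The logarithm in \eqref{eq_intro} is needed because a $W$-separated piercing code can have length of order $W\log q$.

\begin{lemma}
\label{lem_codes}
Let $q\ge2$ and $r\ge1$.
\begin{enumerate}
\item[(a)] There is a piercing code in $[q]^r$ with at most $2^rrq$ words.
\item[(b)] Let $r=aW$ for integers $a\ge1$ and $W\ge2$. If $a=1$ or $q\ge2^{10a}$, there is a $W$-separated piercing code in $[q]^r$.
\item[(c)] If $q\ge2^{8r}$, there is a piercing code in $[q]^r$ in which any $t\le\sqrt q$ distinct words cover at least $(r-3)t$ points.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{apx_codes}. Part (b) leads to Theorem~\ref{thm_opt}(b), and part (c) to Theorem~\ref{thm_rates}. The hypotheses built for the latter take only the values $\{*\}$ and $\{0,*\}$. By Corollary 7.3 of \citet{kosoy}, the minimax bound of such a class equals the deterministic apple tasting bound of the binary class $\{x\mapsto\mathbf 1_{0\notin h(x)}\mid h\in\hh\}$. Hence all the rates in Theorem~\ref{thm_rates} occur in deterministic apple tasting as well.

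Part (a) settles the case of finite classes. Let $\mm^*_{k,l}(N)$ be the maximum of $\mm^*_\hh(N)$ over classes with at most $k$ hypotheses and $l$ labels, on any domain.

\begin{theorem}
\label{thm_fin}
For all $k,l\ge2$ and $N\ge1$,
\[ \mm^*_{k,l}(N)=\Theta\left(\min\left\{N,\ k,\ \sqrt{lN\log\bigl(2+k/\sqrt{lN}\bigr)}\right\}\right). \]
\end{theorem}

Lastly, adding labels can reduce the pivot dimension to $1$ without helping the learner. This gives the following.

\begin{proposition}
\label{prp_pd}
For every $C>0$ there are $N$ and a class $\hh$ with finite $Y$ and $\PD(\hh)\le1$, such that
\[ \mm^*_\hh(N)>C\sqrt{\CL(\hh)N\log(|\Lambda(\hh)|N)}. \]
\end{proposition}

The step that fails in \citet{kosoy} is in Lemma E.1, which selects $\PD(\hh)$ pivots from the learner's prediction. That prediction need not belong to $\Lambda(\hh)$. Theorem~\ref{thm_fin} and Proposition~\ref{prp_pd} are proved in Appendix~\ref{apx_lower}.

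\section{Conclusion}

The trichotomy of ambiguous online learning holds for every label set. Its linear case is characterized by the breadth and the witness Littlestone dimension, and their product governs the optimal worst-case coefficient in the middle case. The logarithmic slack in that case reflects real differences between classes. The following questions remain open.
\begin{itemize}
\item Theorem~\ref{thm_opt}(b) assumes $W\ge2$. Can the logarithm be removed when $W=1$?
\item Our bounds are optimal over all classes with given invariants. Is there a simpler quantity than $\AL(\hh,N)$ that gives the order of growth for each individual class?
\item How far can the condition $g(N^2)=O(g(N))$ in Theorem~\ref{thm_rates} be relaxed?
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Ashkezari and Ben-David(2026)]{ab}
S.~Ashkezari and S.~Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.

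\bibitem[Ben-David et~al.(2009)]{bps}
S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[Chase and Mehalel(2024)]{cm}
Z.~Chase and I.~Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.

\bibitem[Hanneke and Yang(2015)]{hy}
S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Hanneke et~al.(2023)]{hmrst}
S.~Hanneke, S.~Moran, V.~Raman, U.~Subedi and A.~Tewari. Multiclass online learning and uniform convergence. In \emph{COLT}, 2023.

\bibitem[Helmbold et~al.(2000)]{hll}
D.~Helmbold, N.~Littlestone and P.~Long. Apple tasting. \emph{Information and Computation}, 161, 2000.

\bibitem[Koml\'os et~al.(1992)]{kpw}
J.~Koml\'os, J.~Pach and G.~Woeginger. Almost tight bounds for $\varepsilon$-nets. \emph{Discrete \& Computational Geometry}, 7, 1992.

\bibitem[Kosoy(2025)]{kosoy}
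V.~Kosoy. Ambiguous online learning. arXiv:2506.19810, 2025. Conference version in \emph{COLT}, PMLR 336:4229--4266, 2026.

\bibitem[Kostochka et~al.(2001)]{kmrt}
A.~Kostochka, D.~Mubayi, V.~R\"odl and P.~Tetali. On the chromatic number of set systems. \emph{Random Structures \& Algorithms}, 19:87--98, 2001.

\bibitem[Li et~al.(2022)]{lkfs}
G.~Li, P.~Kamath, D.~Foster and N.~Srebro. Understanding the eluder dimension. In \emph{NeurIPS}, 2022.

\bibitem[Littlestone(1988)]{littlestone}
N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem[Pour et~al.(2026)]{pmb}
A.~F.~Pour, F.~Mansouri and S.~Ben-David. Learning with multiple correct answers -- regret bounds under different feedback models. arXiv:2602.09402, 2026.

\bibitem[Raman et~al.(2024)]{raman}
V.~Raman, U.~Subedi, A.~Raman and A.~Tewari. Apple tasting: Combinatorial dimensions and minimax rates. In \emph{COLT}, 2024.

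\end{thebibliography}

\appendix

\section{Properties of the Invariants}
\label{apx_inv}

For Proposition~\ref{prp_run}, we build trees in which every edge is relevant to every leaf below it.

\begin{proof}[Proof of Proposition~\ref{prp_run}]
Rank never exceeds depth, so it suffices to build a tree of rank and depth $n$. Both constructions are by induction on $n$, starting from a single leaf.

Suppose that $\WL(\G)\ge n\ge1$, as shown by $x,y,z$. Put $x$ at the root. Attach a tree for $\G_{x,z}$ by an edge labeled $z$, and a tree for $\G_{x,y}\setminus\G_{x,z}$ by a default edge labeled $y$. The second class is non-empty, so $y\ne z$. All its members forbid $z$ at $x$, so the default edge is relevant.

Suppose that $S$ is free at $x$ and $|S|=n+1\ge2$. We build a tree whose leaves carry hypotheses $h_z$ with $z\in S$. Put $x$ at the root, and for each $y\in S$ attach the tree for $S\setminus\{y\}$ by an edge labeled $y$. Choose any default. A hypothesis $h_z$ below the edge $y$ allows $y$ and forbids $z$, which labels another edge at the root. Hence the edge $y$ is relevant.
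\end{proof}

A set with no finite pivot set contains one of the two patterns of Example~\ref{ex_obstructions}. This is the idea of the next proof.

\begin{proof}[Proof of Lemma~\ref{lem_pivot}]
We first show that $A$ has a finite pivot set at $x$. This is clear if $Y$ is finite. Otherwise, suppose that it has none. Then we can choose $y_0,y_1,\ldots\in A$ with $y_i\notin\langle\{y_0,\dots,y_{i-1}\}\rangle_x$. So there are $h_i\in\hh$ with $y_j\in h_i(x)$ for all $j<i$, and $y_i\notin h_i(x)$.

Color each pair $i<j$ according to whether $y_j\in h_i(x)$. By Ramsey's theorem, we may pass to an infinite subsequence on which the color is constant. If the membership always holds, then $\{y_0,\dots,y_D\}$ is free, contradicting $\Br(\hh)\le D$.

If it never holds, then $y_j\in h_i(x)$ exactly when $j<i$. For $a,n\ge1$, consider $\G=\{h_i\mid a\le i<a+2^n\}$. Take $y=y_0$ and $z=y_{a+2^{n-1}-1}$. Then $\G_{x,z}$ is the upper half of $\G$, and $\G_{x,y}\setminus\G_{x,z}$ is the lower half. By induction $\WL(\G)\ge n$, contradicting $\WL(\hh)<\infty$.

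Now let $P$ be a pivot set of least size. If some $z\in P$ lay in $\langle P\setminus\{z\}\rangle_x$, then $P\setminus\{z\}$ would be a pivot set too. Hence $P$ is free, and $|P|\le D$.
\end{proof}

\begin{proof}[Verification for Example~\ref{ex_rails}]
All values are linear subspaces, so a free set is linearly independent and $\Br\le d$.

Unfold the definition of $\WL$ along the following path. At a triple $(x,y,z)$ whose instance is new on the path, pass to $\G_{x,y}\setminus\G_{x,z}$. From then on $h(x)$ is a proper subspace for all remaining $h$, so there are at most $w$ such steps. If $x$ is not new, pass to $\G_{x,z}$. Since the other subclass is non-empty, $z$ lies outside the span of the labels already required at $x$. There are at most $d-1$ such steps per instance. Hence $\WL\le wd$.

Finally, take $q$ positions and the hypotheses that equal the zero subspace at one of them and $\mathbb R^d$ elsewhere. Restrict the labels to the zero vector and one other vector. The result is a copy of $\hh([q]^1,1)$. By Lemma~\ref{lem_class} the number of mistakes is unbounded, so $\AL=\infty$ by Theorem~\ref{thm_tri}.
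\end{proof}

\section{Upper Bounds}
\label{apx_upper}

In this section we prove Lemma~\ref{lem_experts}, Theorem~\ref{thm_taa}, Theorem~\ref{thm_opt}(a) and Theorem~\ref{thm_finY}. The good expert is the one that updates exactly when $\sigma$ errs on an uncorrupted round.

\begin{proof}[Proof of Lemma~\ref{lem_experts}]
We define $f$ round by round, keeping $h\in\G$. Let $(x,y)$ be the example on round $t$, and let $\sigma:=\sigma(\G,x)$. If the round is corrupted, or if $y\in\sigma\subseteq h(x)$, set $f(t):=\bot$. Otherwise $h\in\G_{x,y}$, and there are two cases.

If $y\notin\sigma$, set $f(t):=0$. By the definition of $\sigma$, we have $\WL(\G_{x,y})<\WL(\G)$.

If $y\in\sigma$, then $\sigma\not\subseteq h(x)$, so some $z\in P(\G,x)$ lies outside $h(x)$. Let $f(t)$ be its number. Then $h\in\G_{x,y}\setminus\G_{x,z}$. Since $z\in\sigma$, we have $\WL(\G_{x,z})=\WL(\G)$. The definition of $\WL$ therefore forces $\WL(\G_{x,y}\setminus\G_{x,z})<\WL(\G)$.

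Each update lowers the dimension and leaves $\G$ non-empty, so there are at most $W$ updates. On these rounds $E_f$ predicts $Y$ and is not overconfident. On every other uncorrupted round it is correct.
\end{proof}

To analyze the TAA, we bound overconfidence through the total weight, and underconfidence through the weight of the good expert.

\begin{proof}[Proof of Theorem~\ref{thm_taa}]
If $R>DN$, the bound exceeds $N$. So assume that $\eta=\sqrt{R/(DN)}\le1$. Note that $R\ge1$.

Consider one round, and let $P$ be a pivot set of $\alpha$ at $x$ with $|P|\le D$. If $\alpha\not\subseteq\beta_E$, then $\beta_E$ omits an element of $P$. Since $P\subseteq\alpha$, the weights at the start of the round satisfy
\[ \sum_{E:\alpha\not\subseteq\beta_E}p_E\le\sum_{z\in P}\ \sum_{E:z\notin\beta_E}p_E\le D\theta. \]
So the first update raises the total weight by at most $\eta D\theta$. If $y\notin\alpha$, the experts with $y\notin\beta_E$ have weight at least $\theta$, both before and after the first update. The second update then lowers the total by at least $\theta/2$. The total starts at $|\ee|$ and stays positive. Hence the number of overconfidence mistakes is at most
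\[ \frac{2|\ee|}{\theta}+2\eta DN\le2\sqrt{DN}+2\sqrt{DNR}\le4\sqrt{DNR}. \]

Let $E$ be the expert in the statement, and let $U$ be the number of rounds with $\alpha\not\subseteq\beta_E$. At the start of such a round $p_E<\theta$, because $\beta_E$ omits an element of $\alpha$. The weight $p_E$ is halved at most $\kappa$ times. If $U\ge1$, the last such round gives $(1+\eta)^{U-1}2^{-\kappa}<\theta$. Since $\log(1+\eta)\ge\eta$ on $[0,1]$, we get
\[ U\le1+R/\eta\le2\sqrt{DNR}. \]
If $\alpha\not\subseteq h(x)$, then $\alpha\not\subseteq\beta_E$ or $\beta_E\not\subseteq h(x)$. By the definition of the hull, the latter happens only when $E$ is underconfident. So the TAA makes at most $U+b$ underconfidence mistakes. Adding the two bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_opt}(a)]
If $W+\kappa>N$, then $F=N$ and there is nothing to prove. Otherwise, put $u:=DN/W$ and $S:=\sqrt{DN(\kappa+W\log(2+u))}$. The number of witness experts is at most
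\[ \sum_{j\le W}\binom Nj(D+1)^j\le\left(\frac{e(D+1)N}{W}\right)^W\le(6u)^W\le(2+u)^{2W}. \]
Hence $\log\theta\le3W\log(2+u)$ in Theorem~\ref{thm_taa}. By Lemma~\ref{lem_experts}, we may take $b=W+\kappa\le\sqrt{N(W+\kappa)}\le S$. The number of mistakes is at most $(1+6\sqrt3)S\le12S$, and it is also at most $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_finY}]
Write $L:=\CL(\hh)$ and $\Lambda:=\Lambda(\hh)$. If $L=0$, all non-empty values at an instance coincide and no mistakes are needed. Otherwise $|\Lambda|\ge2$ and $\Br(\hh)\ge1$.

We use the covering of \citet[Lemma 6.2 and the construction preceding it]{kosoy}. It provides at most $\sum_{j\le L}\binom Nj|\Lambda|^j\le(1+|\Lambda|N)^L$ experts with the following property: on any trace of length $N$ compatible with $h\in\hh$, one of them predicts exactly $h(x_t)$ on every round $t$. Apply Theorem~\ref{thm_taa} with $D=\Br(\hh)$ and $b=\kappa=0$.
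\end{proof}

\section{The Trichotomy}
\label{apx_tri}

In this section we prove Theorem~\ref{thm_tri} and Proposition~\ref{prp_random}. The first lemma extends Theorem 4.1 of \citet{kosoy} to arbitrary $Y$. Pivots are what keeps the trees finite.

\begin{lemma}
\label{lem_exact}
For every $\hh$ and $N$, we have $\mm^*_\hh(N)=\AL(\hh,N)$.
\end{lemma}

\begin{proof}
Given a tree, the adversary walks down from the root, presenting the instance at each vertex and showing the label of the edge it takes. It takes an edge whose label the learner omitted, if there is one, and the default edge otherwise. Every edge relevant to the final leaf $u$ is then a mistake relative to $h_u$. So $\mm^*_\hh(N)\ge\AL(\hh,N)$.

If $\Br(\hh)$ or $\WL(\hh)$ is infinite, both sides equal $N$ by Proposition~\ref{prp_run}. Assume that both are finite, and let $m:=\AL(\hh,N)$. For a class $\G$ and a bounded function $w:\G\to\mathbb N$, define the \emph{$w$-value} of a $\G$-tree to be the minimum, over leaves $u$, of $w(h_u)$ plus the number of edges relevant to $u$. Let $V(\G,w,n)$ be the largest $w$-value of a $\G$-tree of depth at most $n$, or $-\infty$ if $\G=\emptyset$.

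The learner keeps the class $\G$ of hypotheses compatible with the history, and the number $w(h)$ of its past mistakes relative to each. It maintains $V(\G,w,n)\le m$, where $n$ rounds remain. This holds at the start. At the end it gives $w(h)\le m$ for all $h\in\G$, by considering single leaves. On instance $x$, the learner predicts
\[ \alpha:=\{z\in Y\mid V(\G_{x,z},w,n-1)\ge m\}. \]
If $y\notin\alpha$, then $V(\G_{x,y},w,n-1)\le m-1$. All counts rise by $1$, and the invariant is preserved.

If $y\in\alpha$, the new counts are $w'(h)=w(h)+\mathbf 1_{\alpha\not\subseteq h(x)}$. Suppose that some $\G_{x,y}$-tree $T$ of depth at most $n-1$ has $w'$-value at least $m+1$. Let $P$ be a finite pivot set of $\alpha$ at $x$. Below a new root carrying $x$, attach $T$ by a default edge labeled $y$. For each $z\in P\setminus\{y\}$, attach by an edge labeled $z$ a $\G_{x,z}$-tree of depth at most $n-1$ and $w$-value at least $m$.

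The new non-default edges are always relevant. The new default edge is relevant to $u$ whenever $\alpha\not\subseteq h_u(x)$, since then $P\not\subseteq h_u(x)$. So the new tree has $w$-value at least $m+1$, contradicting the invariant.
\end{proof}

The next lemma recasts the trimming argument of \citet[Theorem 4.2]{kosoy} in terms of learners, with an exact count of rounds. Let $T_m:=m(m+1)/2$ and $\AL(\emptyset):=-1$.

\begin{lemma}
\label{lem_triangle}
If $\AL(\G)\ge T_m$, then $\mm^*_\G(T_m)\ge m$.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. For $m\ge1$, use Lemma~\ref{lem_exact} to choose $N$ with $\mm^*_\G(N)\ge T_m$.

Consider the following auxiliary learner. Until its first overconfidence mistake it predicts $\{z\mid\AL(\mathcal U_{x,z})\ge T_{m-1}\}$, where $\mathcal U\subseteq\G$ is the class compatible with the history. After that mistake, the compatible class has $\AL\le T_{m-1}-1$, and the learner plays optimally for it. So it makes at most $T_{m-1}$ mistakes from its first overconfidence mistake on, counting that one.

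Hence, for some $h\in\G$ and some compatible trace, it makes $m$ underconfidence mistakes before any overconfidence mistake. Let $(x_1,y_1),\dots,(x_m,y_m)$ be the examples on these rounds, and let $z_i\notin h(x_i)$ belong to the corresponding prediction. Let $\G^i\subseteq\G$ be the class compatible with
\[ (x_1,y_1),\dots,(x_{i-1},y_{i-1}),(x_i,z_i). \]
Dropping rounds from a history only enlarges the compatible class, so $\AL(\G^i)\ge T_{m-1}$.

Against an arbitrary learner, present $x_1,x_2,\dots$ and show $y_i$ as long as the prediction contains $z_i$. If this lasts $m$ rounds, they are all mistakes relative to $h$. Otherwise, show $z_i$ on the first round where it is omitted. This is a mistake, and by induction $m-1$ more can be forced within $\G^i$ in $T_{m-1}$ rounds. At most $m+T_{m-1}=T_m$ rounds are used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_tri}]
The identity and case 1 follow from Lemma~\ref{lem_exact}. Case 3 follows from Proposition~\ref{prp_run}, which also shows that cases 1 and 3 are exclusive. In case 2 we have $D,W\ge1$, as otherwise no mistakes are needed. The upper bound is Theorem~\ref{thm_opt}(a). The lower bound is the largest $m$ with $T_m\le N$, so it follows from Lemma~\ref{lem_triangle}.

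For equality, let $X=\mathbb N$ and $Y=\{0,*\}$. For $k\in\mathbb N$, let $h_k(x)$ be $Y$ if $x<k$, $\{*\}$ if $x=k$, and $\emptyset$ if $x>k$. This class has $\AL=\infty$. Indeed, start at instance $0$. Show $*$ while the prediction contains the label $0$; once it does not, show $0$ and move to the next instance. Eventually there are $m$ moves, or $m$ underconfidence mistakes relative to $h_k$ at the current instance $k$.

Now let $N<T_{m+1}$. Write $o$ for the number of overconfidence mistakes so far, and $\nu(x)$ for the number of earlier appearances of $x$. Predict $\{*\}$ if no earlier instance exceeds $x$, the label $0$ has not been seen at $x$, and $o+\nu(x)\ge m$. Otherwise predict $Y$.

Overconfidence mistakes occur at distinct instances, and the $(i+1)$-th requires $m-i+1$ appearances of its instance. So $m+1$ of them require $T_{m+1}$ rounds, and $o\le m$ throughout. Relative to $h_k$, underconfidence is possible only at $k$. Once $k$ has appeared, $o$ no longer changes, and at most $m-o$ underconfidence mistakes occur. Hence $\mm^*_\hh(N)\le m$.
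\end{proof}

To remove randomness, we take a majority vote on each label separately.

\begin{proof}[Proof of Proposition~\ref{prp_random}]
The first inequality is immediate. Given a randomized learner, replace its random prediction $\alpha$ by $\bar\alpha:=\{z\mid\Pr[z\in\alpha]\ge\frac12\}$. If $y\notin\bar\alpha$, then $\alpha$ is overconfident with probability more than $\frac12$. If some $z\in\bar\alpha$ lies outside $h(x)$, then $\alpha$ is underconfident with probability at least $\frac12$. Summing over any trace gives the second inequality.

For the class of all mappings $\mathbb N\to\{\{0\},\{1\}\}$, a deterministic learner can be forced to err $N$ times, while a fair coin errs $N/2$ times in expectation.
\end{proof}

\section{Piercing Codes}
\label{apx_codes}

In the proof of Lemma~\ref{lem_class}, the adversary rules out at most half of the symbols in each position. The piercing property then provides a compatible hypothesis.

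\begin{proof}[Proof of Lemma~\ref{lem_class}]
The label $*$ belongs to no free set, so $\Br(\hh)\le D$.

Suppose that $\WL(\hh)\ge W+1$. Starting from $\G^0:=\hh$, the definition gives triples $(x_i,y_i,z_i)$ for $i<W$ such that
\[ \G^{i+1}=\G^i_{x_i,y_i}\setminus\G^i_{x_i,z_i},\qquad\G^i_{x_i,z_i}\ne\emptyset,\qquad\WL(\G^W)\ge1. \]
The pairs $(x_i,z_i)$ are distinct, because all members of $\G^i$ forbid the earlier pairs and some member allows $(x_i,z_i)$. The class $\G^W$ has two distinct members, and both forbid all $W$ pairs. Their words agree in $W$ positions, so $\cc$ is not $W$-separated.

For the last claim, the adversary plays $r$ phases. In phase $i$ it presents each instance $(i,j)$ exactly $q/2$ times. The number of rounds is
\[ r\lceil q/D\rceil\frac q2\le\frac{rq}2+\frac{rq^2}{2D}\le N. \]
If the prediction omits a label of $[D]$, the adversary shows such a label, unless it has already done so $q/2$ times in this phase. In all other cases it shows $*$. Each label shown from $[D]$ rules out at most one value of $c_i$. So the words compatible with the trace form a large box, which contains some $c\in\cc$.

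If the limit is reached in phase $i$, that phase has $q/2$ overconfidence mistakes. If not, consider the $q/2$ rounds with instance $(i,\lfloor c_i/D\rfloor)$. On each of them, either the prediction contains $[D]$ and is underconfident relative to $h_c$, or an omitted label is shown. So every phase has at least $q/2$ mistakes.
\end{proof}

Parts (a) and (c) of Lemma~\ref{lem_codes} use a random code, and part (b) uses a greedy one.

\begin{proof}[Proof of Lemma~\ref{lem_codes}]
There are at most $2^{rq}$ large boxes, and each has density at least $2^{-r}$ in $[q]^r$.

(a) Draw $J:=2^rrq$ independent uniform words. The probability that they all miss some large box is at most $2^{rq}(1-2^{-r})^J\le(2/e)^{rq}<1$.

(b) For $a=1$, take all of $[q]^W$. For $a\ge2$, let $J:=2^{r+1}rq$. Suppose that fewer than $J$ words have been chosen. Call a word \emph{admissible} if it agrees with each of them in fewer than $W$ positions. In any large box, the fraction of words that are not admissible is at most
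\[ J\binom rW\left(\frac2q\right)^W\le2aWq\left(\frac{2ea2^a}{q}\right)^W\le\frac12\left(\frac{8ea^22^a}{\sqrt q}\right)^W\le\frac12. \]
The second inequality uses $4aW\le(4a)^W$ and $q\le q^{W/2}$. The third uses $8ea^2\le2^{4a}$ and $\sqrt q\ge2^{5a}$.

So every large box contains at least $2^{-r-1}q^r$ admissible words. By averaging, some admissible word lies in at least a $2^{-r-1}$ fraction of the large boxes not yet met. Choose it and repeat. Since $2^{rq}(1-2^{-r-1})^J<1$, all large boxes are met within $J$ steps.

(c) Use the random words of part (a). Now $rq\ge256$, so they fail to be piercing with probability less than $\frac12$. Fix $t\le\sqrt q$ of the draws and expose their $rt$ points one at a time. Each point repeats an earlier one with conditional probability at most $t/q\le q^{-1/2}$. Hence the probability of $3t$ or more repeats is at most $2^{rt}q^{-3t/2}$. The probability that this happens for some $t\ge1$ and some choice of draws is at most
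\[ \sum_{t\ge1}\left(2^rrq\cdot2^rq^{-3/2}\right)^t\le\sum_{t\ge1}(r4^{-r})^t\le\frac13. \]
So both properties hold with positive probability.
\end{proof}

\section{Matching Lower Bounds}
\label{apx_lower}

In this section we prove Theorem~\ref{thm_opt}(b), Theorem~\ref{thm_one}, Theorem~\ref{thm_fin} and Proposition~\ref{prp_pd}.

Given $D$, $r$ and $N\ge4r$, let $q(r)$ be the largest even integer not exceeding $\min\{N/r,\sqrt{DN/r}\}$. This minimum is at least $2$, so $q(r)$ is at least half of it. By Lemma~\ref{lem_class}, every piercing code $\cc\subseteq[q(r)]^r$ satisfies
\begin{equation}
\label{eq_code}
\mm^*_{\hh(\cc,D)}(N)\ge\frac{r\,q(r)}2\ge\frac14\min\{N,\sqrt{rDN}\}.
\end{equation}

For Theorem~\ref{thm_opt}(b), we treat the two terms under the square root separately at each horizon, and then combine the classes.

\begin{proof}[Proof of Theorem~\ref{thm_opt}(b)]
All classes below have the label set $Y=[D]\cup\{*\}$.

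\emph{The term in $W$.} Fix $N$. We find a class with $\Br\le D$, $\WL\le W$ and $\mm^*(N)=\Omega(F(D,W,N,0))$.

If $N<4W$, take all mappings $[W]\to\{Y,Y\setminus\{0\}\}$. This class has $\Br=1$ and $\WL=W$, so it forces $\min\{N,W\}\ge N/4$ mistakes.

Let $N\ge4W$ and $u:=DN/W$. If $N\le DW$ or $u<2^{44}$, take $r=W$ and the code of Lemma~\ref{lem_codes}(b) with $a=1$. Then \eqref{eq_code} gives $\frac14\min\{N,\sqrt{DWN}\}$, which is $\Omega(F(D,W,N,0))$ in either case.

Otherwise, let $a:=\lfloor\frac1{22}\log u\rfloor\ge2$ and $r:=aW$. From $N>DW$ we get $N/W\ge\sqrt u$, and so
\[ \min\{N/r,\sqrt{DN/r}\}\ge\sqrt u/a\ge2^{11a}/a\ge2^{10a}. \]
Thus $N\ge4r$ and $q(r)\ge2^{10a}$. Lemma~\ref{lem_codes}(b) provides a $W$-separated piercing code. Now \eqref{eq_code} gives $\frac14\min\{N,\sqrt{aDWN}\}$, and $a=\Omega(\log(2+u))$.

\emph{The term in $\kappa$.} Fix $N$ and $\kappa\ge1$, and let $s:=\lceil\sqrt{N/(\kappa D)}\rceil\le N$. The class $\hh([sD]^1,D)$ has $s$ instances, $\Br\le D$ and $\WL\le1$. For each instance and each label of $[D]$, it has a hypothesis forbidding only that pair.

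The adversary cycles through the instances for $N$ rounds. It shows an omitted label of $[D]$ whenever there is one, until it has done so $\kappa sD$ times. In all other cases it shows $*$. Some pair is shown at most $\kappa$ times. Let $h$ be the hypothesis forbidding it, so that at most $\kappa$ rounds are corrupted. Either the limit is reached, or every round at the instance of that pair is a mistake relative to $h$. Hence
\[ \mm^*(N,\kappa)\ge\min\{\kappa sD,\lfloor N/s\rfloor\}\ge\tfrac14\min\{N,\sqrt{\kappa DN}\}. \]
For the last step, note that $s=1$ if $N\le\kappa D$, and $s\le2\sqrt{N/(\kappa D)}$ otherwise.

\emph{One class for all $N$ and $\kappa$.} Place all these classes on disjoint domains, extend each hypothesis by $\emptyset$ outside its own domain, and let $\hh$ be the union. At a given instance, only hypotheses from one of the classes have non-empty values. So a free set of size at least $2$ is free for that class, and $\Br(\hh)\le D$. Likewise, the two subclasses in the first step of the definition of $\WL$ lie in a single class, so $\WL(\hh)\le W$. The union inherits every lower bound above. The result follows from
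\[ F(D,W,N,\kappa)\le F(D,W,N,0)+\min\{N,\sqrt{\kappa DN}\}.\qedhere \]
\end{proof}

For the second half of Theorem~\ref{thm_one}, we let each hypothesis forbid the same label at all points of its word. The longest forced run of mistakes is then less than $D+W$, while the long-run cost still involves the product $DW$.

\begin{proof}[Proof of Theorem~\ref{thm_one}]
If $\mm^*_\hh(n)<n$, then $\Br(\hh)\le n$ and $\WL(\hh)\le n$ by Proposition~\ref{prp_run} and Lemma~\ref{lem_exact}. Apply Theorem~\ref{thm_opt}(a) with $D=W=n$.

For the converse, let $D=W:=\lfloor n/2\rfloor$ and $N':=\lfloor N/D\rfloor$. Then $N'/W\ge N/n^2\ge N^{1/3}\ge4$. Apply the first part of the preceding proof with breadth $1$ and horizon $N'$. It yields an even $q$ and a $W$-separated piercing code $\cc\subseteq[q]^r$ with
\[ rq^2\le N'\quad\text{and}\quad rq=\Omega\left(\sqrt{WN'\log(2+N'/W)}\right)=\Omega\left(\sqrt{N\log N}\right). \]
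Let $X:=[r]\times[q]$ and $Y:=[D]\cup\{*\}$. For $z\in[D]$ and $c\in\cc$, let $h_{z,c}(x)$ be $Y\setminus\{z\}$ if $x\in c$, and $Y$ otherwise. Let $\hh$ consist of these hypotheses.

We first show that $\mm^*_\hh(n)<n$. The learner keeps sets $S\subseteq X$ and $Z\subseteq[D]$, initially $\emptyset$ and $[D]$. If $x\notin S$, it predicts $Y$ and adds $x$ to $S$. After the $W$-th such round it replaces $S$ by the word containing $S$, if there is one; this word is unique. If $x\in S$, it predicts $Y\setminus Z$ and removes the observed label from $Z$.

Suppose that every round of a trace compatible with $h_{z,c}$ is a mistake. Then $S\subseteq c$ and $z\in Z$ throughout. There are at most $W$ rounds of the first kind, since afterwards $S=c$ and the prediction $Y$ is correct outside $S$. Each round of the second kind is an overconfidence mistake and shrinks $Z$, so there are at most $D-1$ of them. The trace therefore has length at most $W+D-1<n$.

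For the lower bound, the adversary plays $r$ phases. In phase $i$ it presents each instance $(i,v)$ exactly $Dq$ times, for a total of $Drq^2\le N$ rounds. Call $z\in[D]$ \emph{spent} in a phase once it has been shown $q/2$ times in that phase. The adversary shows an omitted label of $[D]$ that is not spent, if there is one, and $*$ otherwise. Since $\cc$ is piercing, for every $z$ some $h_{z,c}$ is compatible with the trace.

If every $z$ is spent in at least $r/2$ phases, there are at least $Drq/4$ overconfidence mistakes. Otherwise, choose $z$ that stays unspent in more than $r/2$ phases, and a compatible $h_{z,c}$. In such a phase $i$, each of the $Dq$ rounds at $(i,c_i)$ is a mistake: either $z$ is predicted, or some omitted label is shown. In both cases there are at least $Drq/4=\Omega(n\sqrt{N\log N})$ mistakes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_fin}]
Predicting the intersection of the values of all compatible hypotheses gives at most $k-1$ mistakes, because each mistake eliminates a hypothesis. Theorem~\ref{thm_taa}, with the hypotheses as experts, $D=l$ and $b=\kappa=0$, gives the square-root bound. This proves the upper bound.

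For the lower bound, two hypotheses can force one mistake, so we may assume $N\ge4$. Let $D:=l-1\ge l/2$ and $\rho:=k/\sqrt{DN}$.

If $\rho\le4$, let $q$ be the largest even integer not exceeding $\min\{k,N,\sqrt{DN}\}$. By Lemma~\ref{lem_class}, the class $\hh([q]^1,D)$ forces $q/2\ge\frac1{16}\min\{k,N\}$ mistakes.

If $\rho>4$, let $r:=\min\{\lfloor\frac12\log\rho\rfloor,\lfloor N/4\rfloor\}\ge1$. Lemma~\ref{lem_codes}(a) gives a piercing code in $[q(r)]^r$ of size at most
\[ 2^rr\,q(r)\le2^r\sqrt{rDN}\le4^r\sqrt{DN}\le k. \]
By \eqref{eq_code}, its class forces $\Omega(\min\{N,\sqrt{DN\log(2+\rho)}\})$ mistakes. This suffices, since $\rho\ge k/\sqrt{lN}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp_pd}]
Let $\hh$ be the class of Theorem~\ref{thm_opt}(b) with $W=2$ and $D\ge4$, and let $N:=2^D$. Then $\mm^*_\hh(N)\ge c_0D\sqrt N$, $\CL(\hh)\le2$ and $|\Lambda(\hh)|\le2^{D+1}$.

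For $A\subseteq Y$, let $A'$ be the set of non-empty subsets of $A$. Let $\hh'$ have label set $Y'$ and hypotheses $x\mapsto h(x)'$ for $h\in\hh$. The mapping $A\mapsto A'$ is injective and preserves intersections and the empty set. So $\CL$ and $|\Lambda|$ are unchanged. A non-empty $A'\in\Lambda(\hh')$ is the smallest member containing the single label $A$. Hence $\PD(\hh')\le1$.

A learner for $\hh'$ yields one for $\hh$: feed it $\{y\}$ in place of $y$, and turn its prediction $\alpha'$ into $\{z\mid\{z\}\in\alpha'\}$. Correct predictions stay correct, so $\mm^*_{\hh'}(N)\ge c_0D\sqrt N$. On the other hand,
\[ \sqrt{\CL(\hh')N\log(|\Lambda(\hh')|N)}\le\sqrt{2(2D+1)N}. \]
The ratio is unbounded as $D\to\infty$.
\end{proof}

\section{Intermediate Rates}
\label{apx_rates}

We prove Theorem~\ref{thm_rates} by combining codes whose lengths follow $g$. The main task is to show that long codes, meant for distant horizons, do not cause too many mistakes early on. Lemma~\ref{lem_codes}(c) ensures this, since a small set of their words is almost disjoint.

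\begin{proof}[Proof of Theorem~\ref{thm_rates}]
Constants in this proof may depend on $g$. For $j\ge8$, let
\[ q_j:=2^j,\qquad r_j:=\min\{\lfloor g(q_j)\rfloor,\lfloor j/8\rfloor\}. \]
The assumptions on $g$ give $r_j=\Theta(g(q_j))$ and $r_{j+1}=O(r_j)$. Let $\cc_j\subseteq[q_j]^{r_j}$ be given by Lemma~\ref{lem_codes}(c). Let $X$ be the disjoint union of the \emph{blocks} $[r_j]\times[q_j]$, and let $Y:=\{0,*\}$. Regard each word $c$ of each code as a subset of its block. Let $h_c(x)$ be $\{*\}$ for $x\in c$, and $Y$ for every other $x\in X$. Let $\hh$ consist of all the $h_c$.

\emph{Lower bound.} For $N\ge2^{16}$, take the largest $j$ with $r_jq_j^2\le N$. Then $N<r_{j+1}q_{j+1}^2$, which is both $O(r_jq_j^2)$ and at most $q_j^4$. In particular $g(N)\le g(q_j^4)=O(r_j)$. Lemma~\ref{lem_class} with $D=1$, applied to block $j$, gives
\[ \mm^*_\hh(N)\ge r_jq_j/2=\Omega(\sqrt{r_jN})=\Omega(\sqrt{Ng(N)}). \]

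\emph{Upper bound.} Fix $N$. Call block $j$ \emph{small} if $q_j<4N$, and \emph{big} otherwise. Set
\[ \gamma:=g(4N),\qquad\tau_0:=\lfloor\sqrt{N/\gamma}\rfloor,\qquad\tau:=\lceil\sqrt N\rceil. \]
Words in small blocks have at most $\gamma$ points. Let $\nu(x)$ be the number of earlier appearances of $x$. The \emph{load} of a word $c$ is $\sum_{x\in c}\min\{\nu(x),\tau\}$. A word is \emph{alive} if its hypothesis is compatible with the history.

The learner predicts $\{*\}$ at $x$ if there is an alive word $c\ni x$ for which one of the following holds, and predicts $Y$ otherwise:
\begin{enumerate}
\item[(i)] the block of $x$ is small and $\nu(x)\ge\tau_0$;
\item[(ii)] the block of $x$ is big and $\nu(x)\ge\tau$;
\item[(iii)] the block of $x$ is big and the load of $c$ is at least $4\tau$.
\end{enumerate}

Underconfidence occurs only at points of the true word. If its block is small, this happens at most $\gamma\tau_0\le\sqrt{\gamma N}$ times. If its block is big, each such mistake happens while its load is below $4\tau$ and raises the load by $1$. So there are at most $4\tau$ of them.

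An overconfidence mistake at $x$ eliminates every word through $x$, so there is at most one per instance. Rule (i) therefore causes at most $N/(\tau_0+1)\le\sqrt{\gamma N}$ of them, and rule (ii) at most $N/\tau\le\sqrt N$.

Each overconfidence mistake under rule (iii) eliminates a new word of load at least $4\tau$ in a big block. Suppose that there are $t:=\lfloor\sqrt N\rfloor+1$ such words. For every big block, $t\le2\sqrt N\le\sqrt{q_j}$. Apply Hall's theorem in each block, using the covering property in Lemma~\ref{lem_codes}(c). It assigns to each of the $t$ words all but at most three of its points, with no point assigned twice. The unassigned points contribute at most $3\tau$ to the load of a word, so its assigned points appear at least $\tau$ times in total. This requires $t\tau>N$ rounds, which is impossible. Hence rule (iii) causes at most $\sqrt N$ mistakes.

Altogether, $\mm^*_\hh(N)\le2\sqrt{\gamma N}+4\tau+2\sqrt N=O(\sqrt{Ng(N)})$.
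\end{proof}

\end{document}
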